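\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dist}{\operatorname{dist}}
\setlist[enumerate]{label=(\alph*),itemsep=1pt}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal Tests under Weak Identification with Bounds:\\
A Liouville Theorem for Least Favorable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In any minimum distance model, one can ask for the test that maximizes weighted average power subject to size. This test rests on a least favorable distribution that solves a global optimization problem. This paper shows that its large-sample behavior is nevertheless determined by the local geometry of the model. With a smooth prior as weight, the optimal test is asymptotically equivalent to the chi-squared likelihood ratio test under strong and semi-strong identification. At a smooth end of an identified set, it becomes the most powerful one-sided test. No pretest or switching rule is involved. After an arbitrarily small smoothing of the rejection threshold, the test has a unique limit in every local geometry, including all combinations of weak identification and bounds. A feasible version is uniformly valid for any continuous link function, any bounds, and any hypothesis. The main tool is a uniqueness theorem for least favorable measures on unbounded null sets.
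\end{abstract}

\section{Introduction}

A minimum distance model writes an asymptotically normal reduced form as a known function of structural parameters. Standard inference fails when that function is nearly noninvertible, and it also fails near bounds on the parameters. Cox (2020) treats the two failures together. His robust quasi-likelihood ratio (RQLR) test is uniformly valid and can reject values that the bounds exclude. It needs a reparameterization that separates strongly from weakly identified parameters, a hypothesis that respects the separation, a pretest of identification strength, and two first-stage confidence sets. In his simulations it is conservative and loses some power under strong identification. This leaves a basic question. What is the best test that uses the bounds, and must it pay for its robustness when identification is strong?

There is a natural candidate. Treat the reduced-form estimator as normal, fix a prior, and maximize weighted average power (WAP) over all tests of level $\alpha$. Inverting these tests gives the confidence set of shortest average length. To our knowledge, there is no general limit theory for this procedure. Its optimality does not supply one, because the prior gives vanishing weight to the shrinking neighborhoods in which limit theory is done. Moreover, the size constraint at one null point affects the test near neighboring points, whose constraints affect it further away, and so on across the whole null. This paper (1) proves that this influence dies out, (2) derives the limit of the optimal test, and (3) makes the test uniformly valid without normality.

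\textbf{Contribution (1) A Liouville Theorem.}
Localization produces a Gaussian testing problem with an unbounded null set and an improper weight. Average power is infinite there, but the first-order conditions for optimality still make sense. We show that they have only one solution. For the exactly optimal test, this holds when the null is an affine subspace or a half-space and the weight is invariant along the nuisance directions. For a smoothed test, indexed by $p<\infty$, it holds for \emph{every} closed null set and \emph{every} weight of polynomial growth. The smoothed test has at least the WAP of any test of level $\alpha-1/p$, and $p$ can be as large as one likes.

\textbf{Contribution (2) Limit Theory.}
Uniqueness implies that the finite-sample test converges to the solution of the limit problem. Under strong and semi-strong identification, away from the bounds, the optimal test becomes the chi-squared test. At a smooth end of an identified set, it becomes the one-sided test. Thus the test that is optimal on average over the whole model gives up no first-order power where a classical efficient test exists. The limit theory for the smoothed test covers weak identification, nuisance parameters on the boundary, and hypotheses that mix strongly and weakly identified parameters.

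\textbf{Contribution (3) Inference.}
After a vanishing perturbation of the estimates, the test is uniformly valid under a central limit theorem for the reduced form and nothing else. The smoothed test needs no perturbation when the weight is a doubling measure, and every model has such a weight.

We do not prove uniqueness for the unsmoothed test in general geometries. The paper also contains no numerical work. The test solves a convex program whose cost grows quickly with the dimension of the reduced form.

\textbf{Related Literature.}
The WAP criterion goes back to Wald (1943); see also Andrews and Ploberger (1994). Its connection to least favorable distributions through duality is classical (Krafft and Witting, 1967). Schafer and Stark (2009), Moreira and Moreira (2013), Elliott, M\"uller, and Watson (2015), and M\"uller and Norets (2016) use it to compute optimal tests and confidence sets. Ketz, McCloskey, and Scherer (2025) give algorithms with convergence guarantees and a uniqueness result for finitely supported weights. The finite-sample test studied here belongs to this literature. The closest paper is Elliott, M\"uller, and Watson (2015). They solve a given limit problem numerically and \emph{impose} a switch to the standard test in the nearly standard part of the parameter space. We prove that, with a smooth prior, the switch happens by itself.

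Optimality under weak identification has mostly been studied among similar tests, where conditioning removes the nuisance parameter. See Moreira and Moreira (2019), Andrews and Mikusheva (2022), and, for regular null models, Tuvaandorj (2026). That device is generally unavailable when the null is singular or has a boundary. We do not impose similarity.

Uniformly valid tests for such nulls are given by Andrews and Cheng (2012) and Cox (2020), who use a known identification structure, by Andrews and Mikusheva (2016), who use a curvature bound, and by Bei and Navjeevan (2026), who use a nondegenerate second derivative. These papers choose a statistic and calibrate its critical value. They do not claim optimality in the nonstandard region.

The proof of uniqueness borrows the idea of slowly decaying weights from energy estimates for elliptic equations, as in Agmon (1982). There is no differential equation here, and the new step is a bound on the commutator of the weight with Gaussian convolution.

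\textbf{Outline.}
Section 2 defines the models and the test. Section 3 states the uniqueness theorem and the limit theory. Section 4 gives uniform inference. Section 5 concludes. The appendix contains the proofs.

\textbf{Notation.}
We write $\phi$ for the standard normal density in any dimension, $Z$ for a standard normal vector, $B(x,r)$ for a closed ball, and $\Leb_d$ for Lebesgue measure on $\R^d$. The image of a measure $\nu$ under a map $T$ is $T_\#\nu$. A signed measure is \emph{tempered} if $|\nu|(B(x,1))\le K(1+|x|)^b$ for all $x$ and some $K,b\ge0$. Then $\phi*\nu$ is real analytic, each of its derivatives is $O((1+|x|)^b)$, and $\phi*\nu$ determines $\nu$. We write $N_n\to_K N$ for Kuratowski convergence: each point of $N$ is a limit of points of $N_n$, and each cluster point of a sequence $x_n\in N_n$ lies in $N$. Every sequence of sets has a subsequence that converges in this sense, possibly to $\emptyset$ (Aubin and Frankowska, 1990, Theorem 1.1.7). The level $\alpha\in(0,1)$ is fixed.

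\section{Minimum Distance Models and the Optimal Test}

Let $\Theta\subset\R^{d_\theta}$ be a compact parameter space, which incorporates any bounds. Let $\delta:\Theta\to\R^k$ be a continuous link function. The hypothesis is $H_0:\theta\in\Theta^r_n$, where $\Theta^r_n\subset\Theta$ is closed and nonempty. Its reduced-form image is $\cN_n=\delta(\Theta^r_n)$. Let $\mathcal P_n$ be a class of distributions of the sample. Each $P\in\mathcal P_n$ comes with a parameter $\theta_P\in\Theta$ and a matrix $\Sigma_P$ in a fixed compact set of positive definite matrices.

\begin{assumption}\label{A1}
There are estimators $\hat\delta$ and $\hat\Sigma$, with $\hat\Sigma$ positive definite, such that the Prokhorov distance between the laws of $(\sqrt n(\hat\delta-\delta(\theta_P)),\hat\Sigma)$ and $(\Sigma_P^{1/2}Z,\Sigma_P)$ is at most $\varepsilon_n$ for all $P\in\mathcal P_n$, where $\varepsilon_n\to0$.
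\end{assumption}

\noindent\textbf{Remark: 2.1.}
This is uniform asymptotic normality of the reduced form, with a consistent variance estimator. It says nothing about identification of $\theta$. \qed\medskip

To define the test, first suppose we observe $X\sim N(\mu,I_k)$. A \emph{problem} is a pair $(N,W)$, where $N\subset\R^k$ is a closed null set and $W$ is a nonzero tempered measure that weights alternatives. We describe a test by its acceptance probability $a:\R^k\to[0,1]$, so its power at $\mu$ is $1-(\phi*a)(\mu)$.

\begin{definition}\label{D1}
Let $p\in[1,\infty]$. A $p$-solution of $(N,W)$ is a test $a$ together with a tempered measure $\Lambda$ on $N$ such that, with $f=\phi*\Lambda$ and $h=\phi*W$,
\begin{enumerate}
\item $a=f^p/(f^p+h^p)$ if $p<\infty$, while $a=1$ on $\{f>h\}$ and $a=0$ on $\{f<h\}$ if $p=\infty$;
\item $\phi*a\ge1-\alpha$ on $N$;
\item $\phi*a=1-\alpha$ on the support of $\Lambda$.
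\end{enumerate}
\end{definition}

\begin{lemma}\label{L1}
Suppose $N$ is compact and $W$ is finite. For each $p$, a $p$-solution exists.
\begin{enumerate}
\item Its power, averaged over $W$, is at least that of every test of level $\alpha-1/p$ on $N$, where $1/\infty=0$.
\item If $p=\infty$ and $W(\R^k\setminus N)>0$, then $a$ is almost everywhere nonrandomized and is almost everywhere the only level-$\alpha$ test of maximal WAP.
\end{enumerate}
\end{lemma}

\noindent\textbf{Remark: 2.2.}
For $p=\infty$, Definition \ref{D1} is the Neyman--Pearson characterization, and $\Lambda$ is the least favorable distribution with the critical value absorbed into its mass. For $p<\infty$, the test rejects when $\log(h/f)$ exceeds $1/p$ times an independent standard logistic variable. \qed\medskip

Now choose $p_n\in[1,\infty]$ and a finite measure $\Omega_n$ on $\R^k$ that is not concentrated on $\cN_n$. The leading choice is the image under $\delta$ of a prior on $\Theta$. For positive definite $\Sigma$, let $T=\sqrt n\,\Sigma^{-1/2}$, and let $a_{n,\Sigma}$ be the $p_n$-solution of $(T\cN_n,T_\#\Omega_n)$. Define
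\begin{equation}\label{test}
\varphi_n(d,\Sigma)=1-a_{n,\Sigma}(Td).
\end{equation}
The feasible test rejects with probability $\varphi_n(\hat\delta,\hat\Sigma)$. Appendix A.3 shows that $\varphi_n$ is well defined and jointly measurable.

\medskip\noindent\textbf{Remark: 2.3.}
Suppose $\hat\delta\sim N(\delta(\theta),\Sigma/n)$ with $\Sigma$ known, and invert the tests of $r(\theta)=\gamma$ for a scalar function $r$. By the identity of Pratt (1961), the prior expected length of the confidence set is the integral over $\gamma$ of the weighted acceptance probability. So $p_n=\infty$ gives the shortest confidence set on average. Restricting the prior to $\{\theta:\delta(\theta)\notin\cN_n\}$ minimizes the average length outside the identified set. \qed

\medskip\noindent\textbf{Example: Factor Model.}
In the one-factor model of Cox (2020), three measures have variances $v_1,v_2,v_3$ and covariances $\rho_2$, $\rho_3$, and $\rho_2\rho_3/\beta$, where $\beta$ is the variance of the factor. Here $\pi=(\rho_2,\rho_3,v_1,v_2,v_3)$ is always identified. When $\rho_3=0$, $\beta$ is known only to lie in $[\rho_2^2/v_2,v_1]$. \qed

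\section{Limit Theory}

\subsection{Uniqueness in the Limit Problem}

Definition \ref{D1} does not require $N$ to be bounded or $W$ to be finite. The following theorem is the main result. In parts (b) and (c), $x$ is split into a nuisance coordinate $y\in\R^d$, $d\ge0$, and the remaining coordinates.

\begin{theorem}\label{T1}
Every problem has a $p$-solution for every $p\in[1,\infty]$.
\begin{enumerate}
\item If $p<\infty$, the solution is unique.
\item Let $p=\infty$, $x=(y,z)$, $N=\R^d\times\{0\}$, and $W=\Leb_d\otimes W'$, where $W'$ is not concentrated at $0$. Let
\[
H(z)=\int\exp(z'\mu-|\mu|^2/2)\,W'(d\mu),
\]
and let $s_0$ be the $1-\alpha$ quantile of $H(Z)$. Every solution has $\Lambda=s_0\Leb_d$ and $a=\one\{H(z)\le s_0\}$ almost everywhere.
\item Let $p=\infty$ and $x=(y,z,\tilde z)$, with $z$ scalar and $\tilde z$ possibly absent. Let $N=\R^d\times(-\infty,0]\times\{0\}$. Let $W$ be $\Leb_d\otimes W'$ on $\{\tilde z=0\}$, where $W'$ is a nonzero measure on $(0,\infty)$. Every solution has $a=\one\{z\le z_{1-\alpha}\}$ almost everywhere, where $z_{1-\alpha}$ is the standard normal quantile.
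\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks: 3.1.}
In parts (b) and (c), it is easy to check that the stated test is a solution. The content is that no other solution exists, for any number of nuisance parameters. The Hunt--Stein theorem does not give this. It shows that some invariant test is optimal, whereas a limit of finite-sample tests need not be invariant.

\textbf{3.2.}
The idea of the proof is as follows. For two solutions, let $u=a_1-a_2$ and $\nu=\Lambda_1-\Lambda_2$. Definition \ref{D1}(a) gives $u\,(\phi*\nu)\ge0$, and parts (b) and (c) give $(\phi*u)\,\nu\le0$. If both were integrable, they would have the same integral, so both would vanish. They need not be integrable, and cutting them off at radius $R$ leaves an error that can grow like a power of $R$. We show that, for a slowly decaying weight, the error is a small multiple of the main term plus a remainder smaller than any prescribed power of $1/R$. \qed

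\subsection{The Limit of the Test}

We write $(N_n,W_n)\to(N,W)$ if $N_n\to_K N$, $W_n\to W\ne0$ vaguely, and the $W_n$ are tempered with common constants. Fix $P_n\in\mathcal P_n$ with $\Sigma_{P_n}\to\Sigma_*$, and let $\theta_n=\theta_{P_n}$. The hypothesis need not hold along this sequence. Let
\[
S_n(d)=\sqrt n\,\Sigma_*^{-1/2}(d-\delta(\theta_n)),\qquad X_n=S_n(\hat\delta).
\]

\begin{assumption}\label{A2}
There are constants $c_n>0$ and a problem $(N,W)$ such that
\[
(S_n\cN_n,\;c_n(S_n)_\#\Omega_n)\to(N,W).
\]
\end{assumption}

\begin{theorem}\label{T2}
Suppose Assumptions \ref{A1} and \ref{A2} hold and $p_n\to p$. If $p=\infty$, suppose also that $N$ is empty or that, after a rigid motion, $(N,W)$ is as in Theorem \ref{T1}(b) or (c). Let $a$ be the $p$-solution of $(N,W)$. Then
\[
\varphi_n(\hat\delta,\hat\Sigma)=1-a(X_n)+o_p(1),
\]
and the rejection probability converges to $1-(\phi*a)(0)$. This limit is $1$ if $N$ is empty. The conclusions also hold for $\varphi_n(\tilde\delta,\tilde\Sigma)$ whenever $\sqrt n(\tilde\delta-\hat\delta)\to_p0$ and $\tilde\Sigma-\hat\Sigma\to_p0$.
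\end{theorem}

\noindent\textbf{Remarks: 3.3.}
For $p<\infty$, the null set and the weight are unrestricted. The same argument shows that $a$ is the limit of the solutions for $N\cap B(0,R)$ and $W$ restricted to $B(0,R)$, to which Lemma \ref{L1} applies. In this sense, $a$ is the optimal smoothed test for the improper weight $W$, and it does not depend on how $W$ is truncated.

\textbf{3.4.}
For $p=\infty$ and other geometries, Lemma \ref{Lcomp} shows that every subsequential limit of the localized tests is an $\infty$-solution of $(N,W)$. We do not know whether it is unique. \qed

\subsection{Identification Strength and the Boundary}

We next verify Assumption \ref{A2} for a fixed prior. For invertible matrices $A_n$, let
\[
\Psi_n=A_n^{-1}(\Theta-\theta_n),\quad\Psi^r_n=A_n^{-1}(\Theta^r_n-\theta_n),\quad m_n(\psi)=S_n(\delta(\theta_n+A_n\psi)).
\]
The matrices $A_n$ are used only in the analysis. The test does not depend on them.

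\begin{lemma}\label{L2}
Let $\Omega_n$ be the image under $\delta$ of a prior with bounded density $q$, where $q=0$ outside $\Theta$. Suppose that
\begin{enumerate}
\item for some continuous $m$, $m_n(\psi_n)\to m(\psi)$ whenever $\psi_n\in\Psi_n$ and $\psi_n\to\psi$;
\item for some $C$ and $b$, $|\psi|\le C(1+|m_n(\psi)|)^b$ for all $\psi\in\Psi_n$ and all large $n$;
\item $\Psi_n\to_K\Psi$, $\Psi^r_n\to_K\Psi^r$, and $q(\theta_n+A_n\,\cdot\,)\to q_*\neq0$ locally in $L^1$.
\end{enumerate}
Then Assumption \ref{A2} holds with $N=m(\Psi^r)$ and $W=m_\#(q_*\,d\psi)$. Also, $S_n\delta(\Theta)\to_K m(\Psi)$.
\end{lemma}

Consider the class of Cox (2020), in which $\theta=(\pi,\beta)$ and $\delta(\theta)=(\pi,\tau(\pi,\beta))$. Let $\theta_n\to\theta_*$. Suppose there are a closed ball $\Pi$ centered at $\pi_*$ and a compact set $\mathcal B$ such that $\tau$ is continuously differentiable near $\Pi\times\mathcal B$, and $\beta\in\mathcal B$ whenever $(\pi,\beta)\in\Theta$ and $\pi\in\Pi$. Suppose that, for constants $\lambda_n$,
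\[
\lambda_n\big(\tau(\pi_n,\beta)-\tau(\pi_n,\beta_n)\big)\to c(\beta)\quad\text{uniformly on }\mathcal B.
\]
Identification is \emph{weak} if $\lambda_n=\sqrt n$. It is \emph{strong} if $\lambda_n=1$, and \emph{semi-strong} if $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt n)$. In the last two cases we also require that $c$ vanish only at $\beta_*$, and that $\lambda_n\partial_\beta\tau(\pi_n,\beta)$ converge uniformly near $\beta_*$ to a limit whose value $\Gamma$ at $\beta_*$ has full column rank.

\begin{lemma}\label{L3}
In all three cases, conditions (a) and (b) of Lemma \ref{L2} hold with $A_n=n^{-1/2}\operatorname{diag}(I,\lambda_nI)$. Under strong or semi-strong identification,
\[
m(\psi_1,\psi_2)=\Sigma_*^{-1/2}\big(\psi_1,\ \partial_\pi\tau(\theta_*)\psi_1+\Gamma\psi_2\big).
\]
Under weak identification, with $\beta=\beta_*+\psi_2$,
\[
m(\psi_1,\psi_2)=\Sigma_*^{-1/2}\big(\psi_1,\ \partial_\pi\tau(\pi_*,\beta)\psi_1+c(\beta)\big).
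\]
\end{lemma}

Let $QLR_n$ be the minimum of $n(\hat\delta-\delta(\theta))'\hat\Sigma^{-1}(\hat\delta-\delta(\theta))$ over $\Theta^r_n$ minus its minimum over $\Theta$.

\begin{corollary}\label{C1}
Suppose Assumption \ref{A1} holds, $p_n\to\infty$, $\Omega_n$ is as in Lemma \ref{L2}, and identification is strong or semi-strong. Suppose Lemma \ref{L2}(c) holds with $q_*$ proportional to $\one_\Psi$, and $\Psi^r$ is an affine subspace of codimension $d_r\ge1$.
\begin{enumerate}
\item If $\Psi=\R^{d_\theta}$, then $\varphi_n(\hat\delta,\hat\Sigma)=\one\{QLR_n>\chi^2_{d_r,1-\alpha}\}+o_p(1)$.
\item If $\Psi$ is invariant under translations parallel to $\Psi^r$, the limit test is that of Theorem \ref{T1}(b), with $W$ equal to Lebesgue measure on $m(\Psi)$. If $\Psi$ is a half-space bounded by $\Psi^r$, this is the one-sided $z$-test.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{C2}
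Suppose Assumption \ref{A1} holds, $p_n\to\infty$, and $\delta(\theta_n)\to\delta_*$. Suppose that, in a fixed neighborhood of $\delta_*$, $\cN_n=\{d:U(d)\ge\gamma_n\}$, where $U$ is continuously differentiable with gradient $\dot U\ne0$ at $\delta_*$, and that $\sqrt n(U(\delta(\theta_n))-\gamma_n)$ converges. Let $\Omega_n$ have density $\tilde q\,\one_{\R^k\setminus\cN_n}$, where $\tilde q$ is bounded and is continuous and positive at $\delta_*$. Then
\[
\varphi_n(\hat\delta,\hat\Sigma)=\one\big\{\sqrt n(\gamma_n-U(\hat\delta))>z_{1-\alpha}(\dot U'\Sigma_*\dot U)^{1/2}\big\}+o_p(1).
\]
\end{corollary}

\noindent\textbf{Remarks: 3.5.}
Corollary \ref{C1}(a) is a Wilks theorem for the optimal test. It applies, for example, when $\theta_*$ is interior, $q$ is continuous and positive at $\theta_*$, and the hypothesis fixes a subvector at a value local to the truth. The prior drops out of the limit. The identification strength $\sqrt n/\lambda_n$ may diverge arbitrarily slowly, so there is no range of semi-strong sequences that is treated as weak.

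\textbf{3.6.}
Cox (2020) observes that, under semi-strong identification, a bound matters at distance $\lambda_n/\sqrt n$, which may shrink arbitrarily slowly. Corollary \ref{C1}(b) shows that the optimal test uses such a bound without estimating $\lambda_n$.

\textbf{3.7.}
In Corollary \ref{C2}, $U(\delta)$ is the upper end of an identified interval and $\gamma_n$ is the hypothesized value. The limit test is uniformly most powerful in the limit problem. It uses the one-sided critical value that Imbens and Manski (2004) obtain by design. \qed

\medskip\noindent\textbf{Example, Continued.}
Let $\Theta$ be the set allowed by the bounds within a large compact box, let $q$ be continuous and positive on $\Theta$, and test $\beta=\beta_0$. Suppose $\sqrt n\rho_{3n}$ converges and the limiting identified interval has positive length. Then $q_*$ is flat in $\psi_1$ and equals $q(\pi_*,\beta)$ on that interval. If $\beta_0$ is inside the interval, $N$ is a five-dimensional affine subspace. If $\beta_0$ is an endpoint and $\sqrt n$ times the slack in that bound converges, $N$ is half of such a subspace. If $\beta_0$ is outside, $N$ is empty. Theorem \ref{T2} with $p<\infty$ gives the limit in each case, and the power tends to one in the last. \qed

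\section{Identification-Robust Inference}

For an arbitrary weight, $\varphi_n$ may be very sensitive to its arguments, so weak convergence of the estimators is not enough for validity. We give two remedies.

The first is a perturbation, in the spirit of Le Cam's discretization of preliminary estimators (Le Cam and Yang, 2000). Let $\xi\sim N(0,I_k)$, and let $\Xi$ be a random positive definite matrix with a Lebesgue density, independent of each other and of the data. Choose $\eta_n\to0$ with $\varepsilon_n/\eta_n\to0$, and set
\[
\tilde\delta=\hat\delta+\eta_nn^{-1/2}\xi,\qquad\tilde\Sigma=\hat\Sigma+\eta_n\Xi.
\]
If $\varepsilon_n$ is of polynomial order, $\eta_n=1/\log n$ will do. Let $G_n(d,\Sigma)=E\varphi_n(d+n^{-1/2}\Sigma^{1/2}Z,\Sigma)$ be the power function of (\ref{test}) in the Gaussian model.

The second is a condition on the weight. We call $\Omega_n$ \emph{uniformly doubling} if, for some $K$,
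\[
\Omega_n(B(d,2r))\le K\,\Omega_n(B(d,r))\quad\text{for all }d\in\delta(\Theta),\ r>0,\text{ and }n.
\]
Let $\mathcal P_n^0=\{P\in\mathcal P_n:\theta_P\in\Theta^r_n\}$.

\begin{theorem}\label{T3}
Suppose Assumption \ref{A1} holds.
\begin{enumerate}
\item For any $\Theta^r_n$, $\Omega_n$, and $p_n\in[1,\infty]$,
\[
\sup_{P\in\mathcal P_n}\big|E_P\varphi_n(\tilde\delta,\tilde\Sigma)-EG_n(\delta(\theta_P),\Sigma_P+\eta_n\Xi)\big|\to0.
\]
In particular, $\limsup_n\sup_{P\in\mathcal P^0_n}E_P\varphi_n(\tilde\delta,\tilde\Sigma)\le\alpha$.
\item If $\Omega_n$ is uniformly doubling and $p_n\to p<\infty$, then
\[
\limsup_n\sup_{P\in\mathcal P^0_n}E_P\varphi_n(\hat\delta,\hat\Sigma)\le\alpha.
\]
\item If $\Omega_n$ is uniformly doubling, then for any $p_n$ both tests have power tending to one along every sequence with $\sqrt n\dist(\delta(\theta_n),\cN_n)\to\infty$.
\end{enumerate}
\end{theorem}

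\noindent\textbf{Remarks: 4.1.}
Take $p_n=\infty$ and a smooth prior. The rule (\ref{test}) is exactly optimal in the Gaussian model by Lemma \ref{L1}. Its perturbed version is uniformly valid by part (a), and it is efficient along the sequences of Corollary \ref{C1}. So robustness has no first-order cost under strong identification. Unlike the threshold of a pretest, $\eta_n$ affects none of the limits in Theorem \ref{T2}.

\textbf{4.2.}
Every nonempty compact subset of $\R^k$ is the support of a doubling measure (Vol'berg and Konyagin, 1988). Applied to $\delta(\Theta)$, this gives each model one weight for which part (b) holds for all hypotheses, with no tuning sequence. Such a weight need not be smooth.

\textbf{4.3.}
Part (c) covers hypotheses that violate the bounds. Its condition is necessary in the Gaussian model, because an alternative within $O(n^{-1/2})$ of $\cN_n$ is contiguous to a null sequence. \qed

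\section{Conclusion}

The WAP-optimal test in a minimum distance model is defined by a global problem, but its limit is local. It reduces to the classical efficient test in the regular cases, and its smoothed version has a unique limit in all local geometries. This gives a single procedure for weak identification, bounds, and general hypotheses. Uniqueness for the unsmoothed test in general geometries remains open.

\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section{Proofs}

The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Existence and Compactness}

\begin{lemma}\label{Lmass}
There are $C$ and $R$, depending only on $k$ and $\alpha$, such that every $p$-solution satisfies $\Lambda(B(x,1))\le C\sup_{B(x,R)}h$ for all $x$.
\end{lemma}

\begin{proof}
We may assume that $B(x,1)$ contains a point $\mu$ of the support of $\Lambda$. Then $E[1-a(\mu+Z)]=\alpha$. Choose $R_0$ with $P(|Z|>R_0)<\alpha/2$. Some $x'\in B(\mu,R_0)$ has $1-a(x')\ge\alpha/2$. By Definition \ref{D1}(a) and $p\ge1$, $f(x')\le(2/\alpha)h(x')$. Finally, $f(x')\ge\Lambda(B(x,1))\inf_{|v|\le R_0+2}\phi(v)$.
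\end{proof}

\begin{lemma}\label{Lcomp}
Let $(N_n,W_n)\to(N,W)$ and $p_n\to p$, and let $(a_n,\Lambda_n)$ be a $p_n$-solution of $(N_n,W_n)$. Along a subsequence, $\Lambda_n\to\Lambda$ vaguely, $f_n\to f$ locally uniformly, and $a_n\to a$ weak-$*$ in $L^\infty$, where $(a,\Lambda)$ is a $p$-solution of $(N,W)$. Along that subsequence, $a_n(x_n)\to a(x)$ whenever $x_n\to x$, provided $p<\infty$ or $f(x)\ne h(x)$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lmass}, the $\Lambda_n$ are tempered with common constants. So a subsequence has a vague limit $\Lambda$ and a weak-$*$ limit $a$. The Gaussian tail gives pointwise convergence of $f_n$, $h_n$, and $\phi*a_n$. The convergence is locally uniform because their gradients are locally bounded uniformly in $n$. Since $h>0$, $f_n/h_n\to f/h$ locally uniformly. This gives Definition \ref{D1}(a), after changing $a$ on a null set, and the last claim.

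Each point of $N$ is a limit of points of $N_n$, which gives (b). Each point of the support of $\Lambda$ is a limit of points of the supports of the $\Lambda_n$. It therefore lies in $N$ and satisfies (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{L1}]
Let $p<\infty$ and $I_p(s)=\int_0^sv^p/(1+v^p)\,dv$. Over finite measures $\Lambda$ on $N$, maximize
\[
\mathcal D(\Lambda)=(1-\alpha)\Lambda(N)-\int h\,I_p(f/h)\,dx.
\]
Since $I_p(s)\ge(1-\alpha/2)s-C$, we have $\mathcal D(\Lambda)\le CW(\R^k)-\alpha\Lambda(N)/2$. Weak convergence of $\Lambda$ implies $L^1$ convergence of $f$, and $I_p$ is $1$-Lipschitz, so $\mathcal D$ is weakly continuous. Hence a maximizer exists. Define $a$ by Definition \ref{D1}(a). The derivative of $\mathcal D$ in the direction of a point mass at $\mu\in N$ is $1-\alpha-(\phi*a)(\mu)$, which gives (b). The derivative in the direction $\Lambda$ is zero, which gives (c). Existence for $p=\infty$ follows from Lemma \ref{Lcomp}.

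For part (a), let $a'$ have level $\alpha-1/p$. We claim that $(a-a')(h-f)\le f/p$. For $p=\infty$ this is Definition \ref{D1}(a). For $p<\infty$, where $f<h$, put $s=f/h$; then $a(h-f)\le s^{p-1}(1-s)f\le f/p$. Where $f>h$, put $s=h/f$; then $(1-a)(f-h)\le s^p(1-s)f\le f/p$. Therefore
\[
\int(a-a')h=\int(a-a')(h-f)+\int\phi*(a-a')\,d\Lambda\le\frac{\Lambda(N)}p-\frac{\Lambda(N)}p=0.
\]
The left side is the WAP of $a'$ minus the WAP of $a$.

For part (b), $W\ne\Lambda$, so the analytic function $f-h$ vanishes only on a null set. Equality in the last display forces $(a-a')(h-f)=0$, and hence $a'=a$, almost everywhere.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Existence follows from Lemmas \ref{L1} and \ref{Lcomp}, applied to $N\cap B(0,n)$ and the restriction of $W$ to $B(0,n)$. For uniqueness we need two lemmas. For $y\in\R^d$ and $t\in(0,1]$, let
\[
w_t(y)=\exp\big(-(1+t^4|y|^2)^{1/2}\big),\qquad\rho(y)=(1+|y|)^b.
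\]

\begin{lemma}\label{Lcomm}
Let $\nu$ be a signed measure on $\R^d$, tempered with constants $K$ and $b$, and let $g=\phi*\nu$. Let $J\ge1$ be an integer and $V=\{0,\dots,J-1\}^d$. There is a $C$, depending only on $d,K,b,J$, such that for all $y$ and $t$,
\[
|\phi*(w_t\nu)(y)-w_t(y)g(y)|\le Cw_t(y)\Big(t\sum_{v\in V}|g(y+tv)|+t^J\rho(y)\Big).
\]
\end{lemma}

\begin{proof}
For each multi-index $j$, $|\partial^jw_t|\le C_jt^{2|j|}w_t$. Also $w_t(y')\le w_t(y)e^{|y-y'|}$. Expand $w_t(\mu)$ around $y$ and integrate against $\phi(y-\mu)\nu(d\mu)$ to get
\[
\phi*(w_t\nu)(y)=\sum_{|j|<J}\frac{\partial^jw_t(y)}{j!}\int(\mu-y)^j\phi(y-\mu)\,\nu(d\mu)+O\big(t^{2J}w_t(y)\rho(y)\big).
\]
The term $j=0$ is $w_t(y)g(y)$. Writing monomials in terms of Hermite polynomials shows that the $j$th integral is a fixed linear combination of the $\partial^ig(y)$ with $|i|\le|j|$.

Let $Q$ be the Taylor polynomial of degree $J-1$ of $v\mapsto g(y+tv)$ at $0$. Its coefficients are $t^{|i|}\partial^ig(y)/i!$, and $Q(v)=g(y+tv)+O(t^J\rho(y))$ on $V$. A polynomial of degree below $J$ that vanishes on $V$ is zero. By equivalence of norms in finite dimensions,
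\[
t^{|i|}|\partial^ig(y)|\le C\Big(\sum_{v\in V}|g(y+tv)|+t^J\rho(y)\Big),\qquad|i|<J.
\]
The result follows because $t^{2|j|}\le t\cdot t^{|i|}$ when $j\ne0$ and $|i|\le|j|$.
\end{proof}

In the next lemma, $z$ is an auxiliary variable. It may be absent, in which case the integrals over $z$ are omitted.

\begin{lemma}\label{Labs}
Let $\nu_z$ be signed measures on $\R^d$, tempered with common constants $K$ and $b$, and let $g(\cdot,z)=\phi*\nu_z$. Let $u$ satisfy $ug\ge0$ almost everywhere and $\sup_y\int|u(y,z)|\,dz<\infty$. Put $e(y)=\int u(y,z)g(y,z)\,dz$, and fix an integer $J>2d+2b$. Suppose that, for some $C$ and all small $t$,
\begin{gather}
\iint u(y,z)\,\phi*(w_t\nu_z)(y)\,dz\,dy\le0,\label{sign}\\
\int|u(y,z)|\,|g(y',z)|\,dz\le C\big(e(y)+e(y')+t^J\rho(y)\big)\quad\text{if }|y-y'|\le J\sqrt d\,t.\label{key}
\end{gather}
Then $e=0$ almost everywhere.
\end{lemma}

\begin{proof}
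Let $I_t=\int w_te\,dy$, which is finite because $e\le C\rho$. Use (\ref{sign}), then Lemma \ref{Lcomm}, then (\ref{key}):
\begin{align*}
I_t&\le\iint|u(y,z)|\,\big|\phi*(w_t\nu_z)(y)-w_t(y)g(y,z)\big|\,dz\,dy\\
&\le Ct\sum_{v\in V}\int w_t(y)\big(e(y)+e(y+tv)\big)dy+Ct^J\int w_t\rho\,dy\\
&\le CtI_t+Ct^{J-2d-2b}.
\end{align*}
The last step uses $w_t(y-tv)\le Cw_t(y)$. Hence $I_t\to0$ as $t\to0$. But $w_t$ increases to a positive constant, so $e=0$ almost everywhere.
\end{proof}

Let $(a_1,\Lambda_1)$ and $(a_2,\Lambda_2)$ be $p$-solutions of the same problem. Put $u=a_1-a_2$, $\nu=\Lambda_1-\Lambda_2$, and $g=f_1-f_2$. Definition \ref{D1}(a) gives $ug\ge0$ wherever $u\neq0$. Parts (b) and (c) give $\phi*u\le0$ on the support of $\Lambda_1$ and $\phi*u\ge0$ on the support of $\Lambda_2$. So for every $|\nu|$-integrable $w\ge0$,
\begin{equation}\label{basic}
\int u\;\phi*(w\nu)\,dx=\int w\,(\phi*u)\,d\nu\le0.
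\end{equation}
This supplies (\ref{sign}) in each part. The remaining work is (\ref{key}).

\medskip\noindent\textit{Part (a).}
We apply Lemma \ref{Labs} with $d=k$ and no auxiliary variable, taking $b$ large enough for $W$, $\Lambda_1$, and $\Lambda_2$. Let $|x-x'|\le J\sqrt k\,t$ and $\epsilon=t^J\rho(x)$. Write $\bar f=\max(f_1,f_2)$ and $\underline f=\min(f_1,f_2)$.

For small $t$, $\phi(x'-\mu)$ and $\phi(x-\mu)$ are within a factor of $2$ when $|x-\mu|\le t^{-1/2}$. The remaining $\mu$ contribute $o(t^J)\rho(x)$ to $f_1$, $f_2$, and $h$ at both points, uniformly in $x$. So each $F\in\{\bar f,\underline f,h\}$ satisfies
\[
F(x')\le2F(x)+\epsilon/8\quad\text{and}\quad F(x)\le2F(x')+\epsilon/8.
\]
In particular, $F(x')/F(x)\in[1/3,3]$ if $F(x)\ge\epsilon/2$. There are four cases. Functions without an argument are evaluated at $x$.

\emph{Case 1: $\bar f<\epsilon$.} Then $|u|\,|g(x')|\le\bar f(x')\le3\epsilon$.

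\emph{Case 2: $\bar f\ge\epsilon$ and $\underline f\le\bar f/2$.} Then $|g(x')|\le3\bar f\le6|g|$, so $|u|\,|g(x')|\le6e(x)$.

\emph{Case 3: $\bar f\ge\epsilon$, $\underline f>\bar f/2$, and $h<\epsilon$.} Then $|u|\le\min\{1,(h/\underline f)^p\}\le h/\underline f$, so $|u|\,|g(x')|\le6h\le6\epsilon$.

\emph{Case 4: otherwise.} Then $\bar f$, $\underline f$, and $h$ are all at least $\epsilon/2$. Define
\[
\kappa=\frac{h^p\bar f^{\,p-1}}{(h^p+\bar f^{\,p})(h^p+\underline f^{\,p})}.
\]
We have $\bar f^{\,p-1}|g|\le\bar f^{\,p}-\underline f^{\,p}\le p\bar f^{\,p-1}|g|$. Hence $\kappa|g|\le|u|\le p\kappa|g|$ at both $x$ and $x'$. Also $\kappa(x)\le3^{4p}\kappa(x')$. Therefore
\[
|u(x)|\,|g(x')|\le p\kappa(x)\big(g(x)^2+g(x')^2\big)\le C\big(e(x)+e(x')\big).
\]

This proves (\ref{key}), so $ug=0$ almost everywhere. Since $u\ne0$ wherever $g\ne0$, we get $g=0$. Hence $\Lambda_1=\Lambda_2$ and $a_1=a_2$.

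\medskip\noindent\textit{Part (b).}
Here $h(y,z)=\phi(z)H(z)$, and $H$ is convex, analytic, and nonconstant. So $G(s)=P(H(Z)\le s)$ is continuous, and $G(s_0)=1-\alpha$. The pair stated in the theorem is a solution; take it as $(a_2,\Lambda_2)$.

Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). Applied to $(z,s)\mapsto\phi(z)\one\{H(z)\le s\}$, this shows that $G$ is log-concave. Since $0<G(s_0)<1=G(\infty)$, the one-sided derivatives of $G$ near $s_0$ are bounded and bounded away from zero. By monotonicity, on each bounded set of $s$,
\begin{equation}\label{bilip}
c|s-s_0|\le|G(s)-G(s_0)|\le C|s-s_0|.
\end{equation}

Regard $\Lambda_1$ and $\nu$ as measures on $\R^d$, and write $f_1(y,z)=\phi(z)F(y)$ with $F=\phi*\Lambda_1$. By Lemma \ref{Lmass}, $\Lambda_1$ is tempered with $b=0$, so $F$ is bounded. Define
\[
\bar g(y)=F(y)-s_0=(\phi*\nu)(y),\qquad\bar u(y)=\int u(y,z)\phi(z)\,dz=G(F(y))-G(s_0).
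\]
Integrating out $z$ in (\ref{basic}) gives (\ref{sign}) for $\bar u$ and $\nu$. By (\ref{bilip}), $e=\bar u\bar g\ge c\bar g^2$ and
\[
|\bar u(y)|\,|\bar g(y')|\le C\big(\bar g(y)^2+\bar g(y')^2\big)\le C\big(e(y)+e(y')\big).
\]
Lemma \ref{Labs} gives $\bar g=0$. So $\Lambda_1=s_0\Leb_d$, and $\{f_1=h\}=\{H(z)=s_0\}$ is a null set.

\medskip\noindent\textit{Part (c).}
Both $f$ and $h$ contain the factor $\phi(\tilde z)$, and $\{f=h\}$ is null because $\Lambda\ne W$. So we may drop $\tilde z$. Then $h=\phi(z)H(z)$, with $H$ defined from $W'$ as in part (b). Now $H'>0$, and $H$ increases from $0$ to $\infty$. Let $z_0=z_{1-\alpha}$. The test $\one\{z\le z_0\}$, with $H(z_0)\Leb_d$ on $\{z=0\}$, is a solution; take it as $(a_2,\Lambda_2)$.

We have $\Lambda_1\ne0$, since otherwise $a_1=0$. The function
\[
F(y,z)=f_1(y,z)/\phi(z)=\int\phi(y-\mu_1)\exp(z\mu_2-\mu_2^2/2)\,\Lambda_1(d\mu)
\]
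is positive and nonincreasing in $z$, because $\mu_2\le0$. So there is a continuous function $s$ with $f_1>h$ for $z<s(y)$ and $f_1<h$ for $z>s(y)$.

For $z\le0$, $h\le H(0)\phi(z)$. Lemma \ref{Lmass} then gives $\Lambda_1(B((y,z),1))\le Ce^{-|z|}$ for all $(y,z)$. Thus $f_1$ and its gradient are bounded, and $w_t(y)$ is $|\nu|$-integrable. The measures $\nu_z(d\mu_1)=\int\phi(z-\mu_2)\,\nu(d\mu_1,d\mu_2)$ are tempered with common constants, $g(\cdot,z)=\phi*\nu_z$, and (\ref{basic}) gives (\ref{sign}).

Next, $\inf_yf_1(y,0)>0$. Otherwise Lemma \ref{Lcomp}, applied to translates of the solution in $y$, would give a solution with $f(0,0)=0$ and hence $\Lambda=0$. If $s(y)\ge0$, then $H(s(y))\le F(y,0)\le C$. If $s(y)\le0$, then $H(s(y))\ge F(y,0)\ge c$. So $s$ is bounded.

Let $\sigma(y)=|s(y)-z_0|$. Apart from the endpoints, $|u(y,\cdot)|$ is the indicator of the interval between $z_0$ and $s(y)$. On this interval, $f_1-h$ and $f_2-h$ have opposite signs, so $|g|\ge|f_2-h|\ge c|z-z_0|$. Hence $e(y)\ge c\sigma(y)^2$. For any $y'$, the functions $(f_1-h)(y',\cdot)$ and $(f_2-h)(y',\cdot)$ vanish at $s(y')$ and $z_0$, respectively. They are Lipschitz on bounded sets, uniformly in $y'$. So $|g(y',z)|\le C(\sigma(y)+\sigma(y'))$ on the interval, and
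\[
\int|u(y,z)|\,|g(y',z)|\,dz\le C\sigma(y)\big(\sigma(y)+\sigma(y')\big)\le C\big(e(y)+e(y')\big).
\]
Lemma \ref{Labs} and continuity give $s\equiv z_0$. In particular, $\{f_1=h\}=\{z=z_0\}$. \qed

\subsection{Proofs of the Limit Results}

\textit{Measurability.}
The test $a_{n,\Sigma}$ is almost everywhere unique, by Theorem \ref{T1}(a) or Lemma \ref{L1}(b). By Lemma \ref{Lcomp}, it is weak-$*$ continuous in $\Sigma$. So its average over $B(x,1/j)$ is jointly continuous in $(x,\Sigma)$. We use the $\limsup$ of these averages over $j$ as the version in (\ref{test}). It is jointly Borel and satisfies Definition \ref{D1}(a) everywhere.

\begin{proof}[Proof of Theorem \ref{T2}]
Definition \ref{D1} is equivariant under rigid motions and under multiplication of $W$ and $\Lambda$ by a common constant. Let $(N_n,W_n)$ be the problems in Assumption \ref{A2}. Take nonrandom $(x_n,\Sigma_n)\to(x,\Sigma_*)$, and let $L_n=\Sigma_n^{-1/2}\Sigma_*^{1/2}\to I$. Then
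\[
\varphi_n(S_n^{-1}x_n,\Sigma_n)=1-a_n(L_nx_n),
\]
where $a_n$ is a $p_n$-solution of $(L_nN_n,(L_n)_\#W_n)$. These problems also converge to $(N,W)$.

By Lemma \ref{Lcomp}, every subsequence has a further subsequence whose limit is a $p$-solution of $(N,W)$. If $p<\infty$, this limit is $a$. If $N$ is empty, it has $f=0<h$. In the other two cases, the proof of Theorem \ref{T1} shows that the sign of $f-h$ is the same for all solutions and that $\{f=h\}$ is null. So, for all $x$ outside a fixed closed null set, $a$ is continuous at $x$ and $a_n(L_nx_n)\to a(x)$ along the full sequence.

By Assumption \ref{A1}, $(X_n,S_n(\tilde\delta),\tilde\Sigma)\to_d(Z,Z,\Sigma_*)$. The extended continuous mapping theorem gives $\varphi_n(\tilde\delta,\tilde\Sigma)-1+a(X_n)\to_p0$ and $a(X_n)\to_da(Z)$. Taking $(\tilde\delta,\tilde\Sigma)=(\hat\delta,\hat\Sigma)$ gives the first claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
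Take $c_n=1/|\det A_n|$ and $q_n=q(\theta_n+A_n\,\cdot\,)$. Then $c_n(S_n)_\#\Omega_n=(m_n)_\#(q_n\,d\psi)$. By (b) and boundedness of $q$, these measures are tempered with common constants. If $\zeta$ is continuous with compact support, then $\zeta(m_n)q_n$ vanishes outside a fixed ball by (b). Along any subsequence on which $q_n\to q_*$ almost everywhere, it converges almost everywhere to $\zeta(m)q_*$ by (a). Dominated convergence gives vague convergence.

By (a) and (c), each point of $m(\Psi^r)$ is a limit of points of $S_n\cN_n=m_n(\Psi^r_n)$. Conversely, if $\psi_n\in\Psi^r_n$ and $m_n(\psi_n)$ converges along a subsequence, then $\psi_n$ is bounded along it by (b). So the limit lies in $m(\Psi^r)$. The same argument applies to $\Psi_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L3}]
Write
\[
\delta(\pi,\beta)-\delta(\theta_n)=[\delta(\pi,\beta)-\delta(\pi_n,\beta)]+[\delta(\pi_n,\beta)-\delta(\pi_n,\beta_n)].
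\]
Condition (a) follows by differentiating the first bracket in $\pi$ and applying the assumed limits to the second.

Under weak identification, (b) holds because $|m_n(\psi)|\ge c|\psi_1|$ and $\psi_2$ is bounded. In the other cases, first let $\pi\in\Pi$. Since $\tau$ is Lipschitz in $\pi$,
\[
|\delta(\theta)-\delta(\theta_n)|\ge c\big(|\pi-\pi_n|+|\tau(\pi_n,\beta)-\tau(\pi_n,\beta_n)|\big).
\]
For large $n$, $\lambda_n|\tau(\pi_n,\beta)-\tau(\pi_n,\beta_n)|\ge c|\beta-\beta_n|$ on $\mathcal B$. This holds near $\beta_*$ by the rank condition, and elsewhere because the limit $c(\cdot)$ is continuous and nonzero there. So $|m_n(\psi)|\ge c|\psi|$. If $\pi\notin\Pi$, then $|m_n(\psi)|\ge c\sqrt n$ and $|\psi|\le C\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The map $m$ is linear and injective. By Lemmas \ref{L2} and \ref{L3}, $N$ is an affine subspace and $W$ is proportional to Lebesgue measure on $m(\Psi)$. In both parts, $W$ is invariant under translations parallel to $N$ and is not concentrated on $N$. So Theorem \ref{T2} applies through Theorem \ref{T1}(b).

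In part (a), choose coordinates $(y,z_1,z_2)$ with $N=\{z_1=0,z_2=0\}$ and $m(\Psi)=\{z_2=0\}$. Then $H$ is proportional to $\exp(|z_1|^2/2)$, and the limit test rejects when
\[
|z_1|^2=\dist(x,N)^2-\dist(x,m(\Psi))^2>\chi^2_{d_r,1-\alpha}.
\]
Kuratowski convergence to a nonempty set implies locally uniform convergence of distance functions. So $QLR_n$ equals this difference at $x=X_n$, up to $o_p(1)$. In the half-space case of part (b), $z_1$ is scalar and $H$ is strictly monotone in $z_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Take $c_n=n^{k/2}$. The local weights have uniformly bounded densities. With $\ell=\lim_n\sqrt n(U(\delta(\theta_n))-\gamma_n)$, Assumption \ref{A2} holds with $N=\{\mu:\dot U'\Sigma_*^{1/2}\mu+\ell\ge0\}$ and $W$ proportional to Lebesgue measure on the complement. Apply Theorem \ref{T2} through Theorem \ref{T1}(c), and then the delta method.
\end{proof}

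\begin{proof}[Proof of Theorem \ref{T3}]
(a) Let $Y=(\sqrt n(\hat\delta-\delta(\theta_P)),\hat\Sigma)$ and $Y'=(\Sigma_P^{1/2}Z,\Sigma_P)$. By Strassen (1965), they can be coupled so that $P(|Y-Y'|>2\varepsilon_n)\le2\varepsilon_n$. Take $\zeta=(\xi,\Xi)$ independent of this coupling. The total variation distance between $Y+\eta_n\zeta$ and $Y'+\eta_n\zeta$ is at most
\[
2\varepsilon_n+\sup_{|v|\le2\varepsilon_n/\eta_n}d_{TV}(\zeta,\zeta+v).
\]
This tends to zero because translation is continuous in $L^1$. Given $\Xi$, the first component of $Y'+\eta_n\zeta$ is $N(0,\Sigma_P+\eta_n^2I)$. Its total variation distance from $N(0,\Sigma_P+\eta_n\Xi)$ tends to zero for each $\Xi$, uniformly in $P$. Dominated convergence proves the display. The size bound follows because $G_n(d,\Sigma)\le\alpha$ for all $d\in\cN_n$ and all $\Sigma$.

(b) and (c). Take any sequence $P_n$, and pass to a subsequence along which $\Sigma_{P_n}$ converges. Choose $c_n$ so that $W_n=c_n(S_n)_\#\Omega_n$ gives mass one to $B(0,1)$. The doubling condition makes this possible and gives $W_n(B(0,R))\le CR^b$ for $R\ge1$, with common constants. Along a further subsequence, $S_n\cN_n$ has a Kuratowski limit $N$, $W_n$ has a vague limit $W$ with $W(B(0,1))\ge1$, and $p_n$ converges. So Assumption \ref{A2} holds along it.

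In part (b), take $P_n\in\mathcal P^0_n$. Then $0\in N$, and Theorem \ref{T2} shows that the rejection probability tends to $1-(\phi*a)(0)\le\alpha$. In part (c), $N$ is empty, and Theorem \ref{T2} shows that it tends to one. Since the argument applies to every subsequence, both claims follow.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agmon, S. (1982). \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press.

Andrews, D. W. K. and X. Cheng (2012). Estimation and inference with weak, semi-strong, and strong identification. \emph{Econometrica} 80, 2153--2211.

Andrews, D. W. K. and W. Ploberger (1994). Optimal tests when a nuisance parameter is present only under the alternative. \emph{Econometrica} 62, 1383--1414.

Andrews, I. and A. Mikusheva (2016). A geometric approach to nonlinear econometric models. \emph{Econometrica} 84, 1249--1264.

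Andrews, I. and A. Mikusheva (2022). Optimal decision rules for weak GMM. \emph{Econometrica} 90, 715--748.

Aubin, J.-P. and H. Frankowska (1990). \emph{Set-Valued Analysis}. Birkh\"auser.

Bei, X. and M. Navjeevan (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Cox, G. F. (2020). Weak identification with bounds in a class of minimum distance models. arXiv:2012.11222, revised version.

Elliott, G., U. K. M\"uller, and M. W. Watson (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \emph{Econometrica} 83, 771--811.

Imbens, G. W. and C. F. Manski (2004). Confidence intervals for partially identified parameters. \emph{Econometrica} 72, 1845--1857.

Ketz, P., A. McCloskey, and J. Scherer (2025). Numerical analysis of test optimality. arXiv:2512.19843.

Krafft, O. and H. Witting (1967). Optimale Tests und ung\"unstigste Verteilungen. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} 7, 289--302.

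Le Cam, L. and G. L. Yang (2000). \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer.

Moreira, H. and M. J. Moreira (2013). Contributions to the theory of optimal tests. Working paper, FGV/EPGE.

Moreira, H. and M. J. Moreira (2019). Optimal two-sided tests for instrumental variables regression with heteroskedastic and autocorrelated errors. \emph{Journal of Econometrics} 213, 398--433.

M\"uller, U. K. and A. Norets (2016). Coverage inducing priors in nonstandard inference problems. \emph{Journal of the American Statistical Association} 111, 1233--1241.

Pratt, J. W. (1961). Length of confidence intervals. \emph{Journal of the American Statistical Association} 56, 549--567.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34, 335--343.

Schafer, C. M. and P. B. Stark (2009). Constructing confidence regions of optimal expected size. \emph{Journal of the American Statistical Association} 104, 1080--1089.

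Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.

Tuvaandorj, P. (2026). Bootstrap likelihood ratio tests: Quotient geometry and conditional inference. arXiv:2611.37598.

Vol'berg, A. L. and S. V. Konyagin (1988). On measures with the doubling condition. \emph{Mathematics of the USSR-Izvestiya} 30, 629--638.

Wald, A. (1943). Tests of statistical hypotheses concerning several parameters when the number of observations is large. \emph{Transactions of the American Mathematical Society} 54, 426--482.

\endgroup
\end{document}
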